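# Optimal Local Rates of Proximal Iteratively Reweighted $\ell_1$ Methods over Perturbation Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal iteratively reweighted $\ell_1$ method for $\ell_p$ regularization requires only that its positive perturbation vectors satisfy $\epsilon^{k+1}\le\mu\epsilon^k$. We ask how far this freedom can improve the known rates. Suppose that the Hessian on the support of a nonzero limit $x^*$ is locally Lipschitz and positive definite, and that $\mu$ exceeds the spectral radius of the linearized iteration. Under a genericity condition, we determine the best linear factor obtainable by changing the tail of the geometric schedule. It is the largest positive eigenvalue of the linearized iteration with an eigenvector in the closed orthant of $x^*$, or zero if there is none. For least squares, the condition holds for every matrix and almost every observation. If no eigenvector lies in that orthant, some schedule reaches $x^*$ exactly, and an explicit Hessian-based schedule converges multistep quadratically. For short steps, $\mu$ near one and nearby starts with the sign of $x^*$, exact termination extends to positive semidefinite Hessians, whatever the Kurdyka-Łojasiewicz exponent.

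## 1 Introduction

Sparse solutions in signal processing and machine learning are often computed from the $\ell_p$ regularized problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p,\tag{P}$$
where $f$ is smooth, $0<p<1$ and $\lambda>0$. Iteratively reweighted $\ell_1$ methods [2, 3, 4] replace $|x_i|^p$ by $(|x_i|+\epsilon_i)^p$, linearize this term in $|x_i|$, and let the perturbation $\epsilon$ decrease.

Wang, Zeng and Wang [1] analyzed the proximal version, PIRL1, under the componentwise rule $\epsilon^{k+1}\le\mu\epsilon^k$. Using the Kurdyka-Łojasiewicz (KL) technique of [5], they obtained a linear rate for KL exponents $\theta\in(0,1/2]$ and the rate $O(k^{-(1-\theta)/(2\theta-1)})$ for $\theta\in(1/2,1)$. For least squares, Hu, Li, Meng and Yang [6] proved that local minimizers are nondegenerate and deduced linear convergence of inexact descent methods.

Later accelerations change the iteration. They add extrapolation [7], Anderson mixing [8] or subspace Newton steps [9], and the last of these gives quadratic convergence. The analyses in [1, 7, 8, 9] do not use $\epsilon$ as a source of local acceleration. By contrast, reweighted least squares with adaptive smoothing is locally superlinear for noiseless, equality constrained $\ell_p$ recovery under a null space property [10].

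In this paper, we leave PIRL1 unchanged and optimize over the schedules that [1] allows. Let $x^*\neq0$ be a limit near which $f$ has a Lipschitz Hessian. Let $\rho$ be the spectral radius of the linearized iteration on the support. We call an eigenvalue of this linearization *aligned* if it has an eigenvector in the closed orthant of $x^*$. Let $\alpha$ be the largest positive aligned eigenvalue, or $0$ if there is none.

If the reduced Hessian is positive definite and $\mu>\rho$, Theorem 10 gives the following factors for every geometric run converging to $x^*$.

| Allowed tail of the schedule | Infimum of linear factors | Further conditions |
|---|---|---|
| $\epsilon^k=\mu^k\epsilon^0$ | $\mu$ | none |
| admissible multiples of $\epsilon^0$ | $\rho$ | step size at most $1/L_f$, generic $\epsilon^0$ |
| all admissible vectors | $\alpha$ | Assumption 5 (generic) |

In this setting, the absence of aligned eigenvalues permits exact termination, and an explicit rule then gives multistep quadratic convergence (Theorem 11).

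Theorem 12 extends local exact termination to positive semidefinite Hessians, for step size at most $1/L_f$ and $\mu$ near one. It yields two problems with identical local landscapes and very different behavior (Example 13). On the first, the sublinear bound of [1] is sharp for all small schedules, from a half-neighborhood of starts. On the second, a suitable schedule terminates in a bounded number of steps.

The closest earlier ideas come from control theory. Eigenvector criteria for controlling linear systems with inputs in a cone go back to Brammer [11] and Evans and Murthy [12]; see also [13, 14]. Alignment is a criterion of this type. We also use the standard device of prescribing a trajectory and solving for the input. To our knowledge, what is new is the optimal rate for this nonlinear iteration, whose inputs must also decrease geometrically, together with the dimension-free bound on the number of steps in Theorem 12.

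### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf 1$ for the all-ones vector. Vector inequalities, including strict ones, are componentwise. The support of $x$ is $\mathcal I(x)$, and $F_{\mathcal I}$ is the restriction of $F$ to vectors supported in $\mathcal I$. A point $x$ is *stationary* if $\nabla F_{\mathcal I(x)}(x)=0$. The *factor* of a sequence $x^k\to x^*$ is $\limsup_k\|x^k-x^*\|^{1/k}$.

We use two theorems of the alternative for a real matrix $B$ [15].

- Gordan: either $Bz>0$ for some $z$, or $B^Tv=0$ for some nonzero $v\ge0$.
- Stiemke: either $Ba=0$ for some $a>0$, or $0\ne B^Tz\ge0$ for some $z$.

## 2 Proximal iteratively reweighted $\ell_1$ method

Let $\nabla f$ be $L_f$-Lipschitz. The method of [1] is the following.

> **Algorithm 1 (PIRL1).** Given $\mu\in(0,1)$, $\beta>L_f/2$, $\epsilon^0>0$ and $x^0$, repeat for $k=0,1,\dots$
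>
> 1. Set $w_i^k=p(|x_i^k|+\epsilon_i^k)^{p-1}$.
> 2. Set $x^{k+1}=\arg\min_x\ \nabla f(x^k)^Tx+\frac\beta2\|x-x^k\|^2+\lambda\sum_iw_i^k|x_i|$.
> 3. Choose $0<\epsilon^{k+1}\le\mu\epsilon^k$.

A schedule $\{\epsilon^k\}$ is *admissible* if it satisfies step 3, and *geometric* if $\epsilon^k=\mu^k\epsilon^0$. A *continuation from time $K$* of a run is an admissible run with the same $x^0$ and the same $\epsilon^k$ for $k<K$.

The following assumption is in force throughout.

**Assumption 1.** The point $x^*\ne0$ is stationary, and $f$ has a Lipschitz Hessian near $x^*$.

### 2.1 Basic properties

Put $\mathcal I^*=\mathcal I(x^*)$ and $s=|\mathcal I^*|$. With indices in $\mathcal I^*$, define
$$S=\operatorname{diag}(\operatorname{sign}x_i^*),\quad D=\lambda p(1-p)\operatorname{diag}(|x_i^*|^{p-2}),\quad H=S\nabla^2F_{\mathcal I^*}(x^*)S,\quad M=I-H/\beta.\tag{1}$$
Let $\rho=\|M\|$. Since $H\preceq L_fI-D$, we have $\rho<1$ if $H\succ0$, and $M\succ0$ if $\beta\ge L_f$.

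We work with the variables
$$e^k=S(x^k-x^*)_{\mathcal I^*},\qquad u^k=\beta^{-1}D\epsilon^k_{\mathcal I^*}.$$
On the support, admissibility means $0<u^{k+1}\le\mu u^k$. In our constructions, the entries of $\epsilon^k$ outside the support are simply multiplied by $\mu$ at each step.

Part (a) below is a local form of the sign stability proved in [4].

**Lemma 2.** The following hold for some $C>0$.

(a) If $x^k-x^*$ and $\epsilon^k$ are small, then $\operatorname{sign}x^{k+1}=\operatorname{sign}x^*$.

(b) If also $\operatorname{sign}x^k=\operatorname{sign}x^*$, then $e^{k+1}=\Phi(e^k,u^k)$, where
$$\Phi(e,u)=Me+u+b,\qquad\|b\|\le C(\|e\|^2+\|u\|^2).\tag{2}$$

(c) For small $e$ and $e^+$, the equation $\Phi(e,u)=e^+$ has a solution
$$u=\Psi(e,e^+)=e^+-Me+O(\|e\|^2+\|e^+\|^2).\tag{3}$$

(d) Let $H\succ0$ and fix a neighborhood of $x^*$. Suppose that $x^K$ has the sign of $x^*$, and that $\|x^K-x^*\|$ and $\sup_{k\ge K}\|\epsilon^k\|$ are small enough. Then all later iterates keep this sign and stay in the neighborhood. They converge to $x^*$ if $\epsilon^k\to0$.

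*Proof.* (a) Step 2 soft-thresholds $x_i^k-\nabla_if(x^k)/\beta$ at level $\lambda w_i^k/\beta$. As $(x^k,\epsilon^k)\to(x^*,0)$, this level tends to infinity for $i\notin\mathcal I^*$. For $i\in\mathcal I^*$, the result tends to $x_i^*$ by stationarity.

(b) For $i\in\mathcal I^*$,
$$|x_i^{k+1}|=|x_i^k|-\beta^{-1}\Big(\operatorname{sign}(x_i^*)\nabla_if(x^k)+\lambda p(|x_i^k|+\epsilon_i^k)^{p-1}\Big).$$
This formula defines $\Phi$ on a full neighborhood of $(0,0)$, with a Lipschitz derivative. Taylor expansion gives (2).

(c) Since $\partial_u\Phi(0,0)=I$, the implicit function theorem gives a solution of size $O(\|e\|+\|e^+\|)$. Substituting it in (2) gives (3).

(d) Near the origin, (2) implies
$$\|e^{k+1}\|\le\tfrac{1+\rho}2\|e^k\|+2\|u^k\|.\tag{4}$$
The claim follows from (a) and (4) by induction. ∎

By (2), $\|u^k\|=O(\|e^k\|+\|e^{k+1}\|)$. Since $u^k>0$, the iterates cannot remain at $x^*$. Accordingly, *exact termination* will mean that some iterate equals $x^*$. The residual stopping test of [1] is then met with tolerance zero.

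**Lemma 3.** Let $H\succ0$, and let $x^k\to x^*$ with factor $\gamma$. Suppose that $u^k=\nu^kg$ for all large $k$, where $g>0$ and $0<\nu<1$. Then $\nu\le\gamma\le\max(\nu,\rho)$, and the following hold.

(a) If $\nu>\rho$, then $\nu^{-k}e^k\to(\nu I-M)^{-1}g$.

(b) If $\gamma>\nu$, then $\|e^k\|=O(\gamma^k)$ and $\gamma^{-k}\|P_\gamma e^k\|$ has a positive limit. Here $P_\gamma$ projects orthogonally onto the eigenspaces of $M$ for $\pm\gamma$.

*Proof.* The bound on $u^k$ above gives $\gamma\ge\nu$. The estimate $\|e^{k+1}\|\le(\rho+o(1))\|e^k\|+2\|u^k\|$ gives $\gamma\le\max(\nu,\rho)$. Hence the remainder in (2) is $O(\tau^k)$ for every $\tau>\gamma^2$.

(a) Take $\max(\rho,\nu^2)<\tau<\nu$. The vectors $d^k=e^k-\nu^k(\nu I-M)^{-1}g$ satisfy $d^{k+1}=Md^k+O(\tau^k)$. Therefore $d^k=O(\tau^k)$.

(b) Take $\max(\nu,\gamma^2)<\tau<\gamma$ such that no eigenvalue has modulus in $[\tau,\gamma)$. The coordinate of $e^k$ along an eigenvector with eigenvalue $\sigma$ satisfies $c_{k+1}=\sigma c_k+O(\tau^k)$. Summation gives $c_k=O(\tau^k)$ if $|\sigma|<\tau$, and $c_k=c\sigma^k+O(\tau^k)$ if $|\sigma|\ge\gamma$. By the definition of $\gamma$, the constants $c$ vanish for $|\sigma|>\gamma$ and do not all vanish for $|\sigma|=\gamma$. ∎

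### 2.2 Aligned eigenvalues

**Definition 4.** An eigenvalue of $M$ is *aligned* if it has an eigenvector $v\ge0$. We write $\alpha$ for the maximum of $0$ and all aligned eigenvalues.

For a generic symmetric matrix, no eigenvector has a zero entry. Its eigenvalues are then simple, and its $2s$ unit eigenvectors lie in distinct orthants by orthogonality. Thus, for a fixed generic value of $\nabla^2F_{\mathcal I^*}(x^*)$, exactly $2s$ of the $2^s$ sign patterns of $x^*$ produce an aligned eigenvalue.

The equality between the optimal factor and $\alpha$ will use the following condition.

**Assumption 5.** Either $\alpha=0$, or $\alpha$ has an eigenvector $v\ge0$ whose support $\mathcal J$ splits the problem. This means that, near $x^*$, $F_{\mathcal I^*}$ is a function of $x_{\mathcal J}$ plus a function of $x_{\mathcal I^*\setminus\mathcal J}$.

The splitting is trivial if $v>0$, so the assumption holds for generic Hessians. For least squares, the matrix need not be generic.

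**Proposition 6.** Let $f(x)=\frac12\|Ax-y\|^2$, with arbitrary $A$, $\lambda$ and $p$. For almost every $y$, every nonzero local minimizer satisfies $H\succ0$ and Assumption 5.

*Proof.* By [6, Theorem 3.2], a nonzero stationary point of this problem is a local minimizer if and only if $H\succ0$.

Fix the support and the signs, and put $Q=SA_{\mathcal I^*}^TA_{\mathcal I^*}S$, so that $H=Q-D$. Join $i$ and $j$ when $Q_{ij}\ne0$. The objective splits over the connected components $\mathcal J$ of this graph. It therefore suffices to show that, for almost every $y$, no eigenvector of any block $H_{\mathcal{JJ}}$ has a zero entry.

Suppose that $H_{\mathcal{JJ}}v=hv$, where $\|v\|=1$ and $v$ has support $\mathcal K\subsetneq\mathcal J$. Then
$$Q_{\mathcal J\setminus\mathcal K,\mathcal K}\,v_{\mathcal K}=0,\qquad D_{ii}=(Q_{\mathcal{KK}}v_{\mathcal K})_i/v_i-h\quad(i\in\mathcal K).$$
By connectedness, the first equation confines $v_{\mathcal K}$ to a proper subspace. The second then expresses $(D_{ii})_{i\in\mathcal K}$ smoothly in at most $|\mathcal K|-1$ parameters. Hence the diagonal of $D$ lies in a null set, and so does $z=Sx^*_{\mathcal I^*}$.

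Stationarity reads $SA_{\mathcal I^*}^Ty=Qz+\lambda p\,(z_i^{p-1})_i$. The right side is smooth in $z$, so it also lies in a null set. Finally, $H\succ0$ forces $A_{\mathcal I^*}^T$ to be onto, so $y$ lies in a null set. There are finitely many choices of support, signs and $\mathcal K$. ∎

## 3 A lower bound for all schedules

Suppose that $Mv=\sigma v$ with $v>0$. In the linearized recursion, a positive input can only increase $\langle v,e^k\rangle$. In PIRL1, however, slower modes affect this coordinate through the remainder in (2), which may be much larger than $\sigma^k$. The next lemma absorbs this effect.

**Lemma 7.** Let $\sigma\in(0,1)$ and $\kappa\in(0,1]$. There are $\Lambda>0$ and a function $\psi$ with $-\Lambda\|e\|^2\le\psi(e)\le\|e\|$ such that, for small $e$ and $u$ and with $b$ as in (2),
$$\psi(\Phi(e,u))\ge\sigma\psi(e)+\|b\|-2\kappa\|u\|.\tag{5}$$

*Proof.* Let $P$ project onto the eigenspaces of $M$ whose eigenvalues have modulus greater than $\sigma$. Choose a lower bound $\sigma_1>\sigma$ for these moduli, and put $\sigma_2=(\sigma+\sigma^2)/2$.

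Write $\xi=\|Pe\|$ and $\zeta=\|(I-P)e\|$, and let $\xi^+,\zeta^+$ be the same quantities for $\Phi(e,u)$. By (2) and Young's inequality, there is $C_1$ such that
$$\xi^+\ge\sigma_1\xi-\|u\|-\|b\|,\qquad(\zeta^+)^2\le\sigma_2\zeta^2+C_1(\|u\|+\|b\|)^2.$$

Define $\psi(e)=\kappa\xi-\Lambda\zeta^2$ with $\Lambda=3C/(\sigma-\sigma_2)$. Near the origin we have $\Lambda C_1(\|u\|+\|b\|)\le\kappa/2$. The left side of (5) minus the right side is then at least
$$\kappa(\sigma_1-\sigma)\xi+\tfrac\kappa2\|u\|+3C\zeta^2-3\|b\|.$$
Since $\|b\|\le C(\xi^2+\zeta^2+\|u\|^2)$, this is nonnegative for small $\xi$ and $\|u\|$. ∎

**Theorem 8.** Let $H\succ0$ and $\kappa\in(0,1]$, and let $v$ be a unit eigenvector of $M$ with eigenvalue $\sigma>0$. There are $r,\Lambda>0$ with the following property. Suppose that $x^K$ has the sign of $x^*$ and
$$\|e^K\|\le r,\qquad\langle v,e^K\rangle>\Lambda\|e^K\|^2.\tag{6}$$
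Suppose also that $\|\epsilon^k\|\le r$ and $\langle v,u^k\rangle\ge2\kappa\|u^k\|$ for all $k\ge K$. Then there is $c>0$ such that $\|x^k-x^*\|\ge c\,\sigma^k$ for all $k\ge K$.

If $v>0$ and $2\kappa=\min_iv_i$, the condition on $\langle v,u^k\rangle$ holds for all positive perturbations, decreasing or not.

*Proof.* Lemma 2(d) keeps the iterates in the region where (5) holds. Put $W_k=\langle v,e^k\rangle+\psi(e^k)$. By (2) and (5),
$$W_{k+1}\ge\sigma W_k+\langle v,u^k\rangle-2\kappa\|u^k\|\ge\sigma W_k.$$
Now $W_K>0$ by (6), and $W_k\le2\|e^k\|$. The last statement follows from $\langle v,u\rangle\ge(\min_iv_i)\|u\|$ for $u\ge0$. ∎

## 4 Local convergence rate

### 4.1 The optimal factor

We first show that a run can be accelerated past every eigenvalue that is not aligned. The construction follows trajectories of the form $\tau^kz$ while slowly lowering $\tau$.

**Lemma 9.** Let $H\succ0$ and $\mu>\rho$, and consider any admissible run converging to $x^*$. The following hold for all large $K$.

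(a) For each $\nu\in(\alpha,\mu)$, some continuation from time $K$ satisfies $e^{k+1}=\nu e^k\ne0$ for all large $k$.

(b) If no nonnegative eigenvalue is aligned, some continuation from time $K$ satisfies $e^k=0$ for some $k>K$.

Both statements also hold for the linear recursion $e^{k+1}=Me^k+u^k$, from arbitrary $e^K$ and $u^{K-1}>0$.

*Proof.* In case (b), set $\nu=0$. In both cases fix $\nu_0$ with $\max(\rho,\nu)<\nu_0<\mu$.

We first continue with $u^k=\nu_0^kg_0$, where $g_0=\nu_0^{1-K}u^{K-1}$. By Lemmas 2(d) and 3(a),
$$\nu_0^{-k}e^k\to z_0:=(\nu_0I-M)^{-1}g_0.\tag{7}$$

No $\tau\in[\nu,\nu_0]$ is an aligned eigenvalue. By Gordan's theorem, each such $\tau$ admits a vector $z$ with $(\tau I-M)z>0$. This condition is open in $\tau$ and convex in $z$. A partition of unity therefore gives a continuous curve $z(\tau)$ with $z(\nu_0)=z_0$, and a number $\delta>0$, such that
$$g(\tau):=(\tau I-M)z(\tau)\ge\delta\mathbf 1\qquad\text{on }[\nu,\nu_0].$$

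Choose large integers $K'>K$ and $N$. For $j\ge0$, put
$$\tau_j=\nu_0-(\nu_0-\nu)\min(j/N,1),\qquad t_j=\nu_0^{K'}\tau_0\cdots\tau_{j-1}.$$
From time $K'$ on, we prescribe the trajectory and solve for the input:
$$e^{K'+j}=t_jz(\tau_j)\quad(j\ge1),\qquad u^{K'+j}=\Psi(e^{K'+j},e^{K'+j+1})\quad(j\ge0).$$
In case (a), this trajectory has the required form for $j\ge N$. In case (b), $t_{N+1}=0$, and we stop at $e^{K'+N+1}=0$.

It remains to check admissibility. Whenever $t_j>0$, (3) gives
$$\hat g_j:=u^{K'+j}/t_j=g(\tau_j)+\tau_j\big(z(\tau_{j+1})-z(\tau_j)\big)+o(1).$$
The last term consists of a remainder $O(t_j)$ and, for $j=0$, the vector $M(z_0-e^{K'}/t_0)$. By (7), it tends to zero as $K'\to\infty$, uniformly in $j$ and $N$.

Set $\hat g_{-1}=g_0$ and $t_{-1}=\nu_0^{K'-1}$. The functions $z$ and $g$ are uniformly continuous, and $g\ge\delta\mathbf 1$. Hence, for large $N$ and $K'$,
$$0<\hat g_j\le(\mu/\nu_0)\,\hat g_{j-1}$$
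for all $j\ge0$ with $t_j>0$. Since $t_j\le\nu_0t_{j-1}$, the inputs are admissible.

For the linear recursion, the same proof applies without quadratic remainders, so no smallness is needed. ∎

We can now prove the main result.

**Theorem 10.** Let $H\succ0$. Suppose that the geometric schedule, from an arbitrary $x^0$, gives $x^k\to x^*$ with factor $\gamma$. Let $\gamma_K$ be the infimum of the factors of all continuations from time $K$. The following hold for all large $K$.

(i) If $\gamma>\mu$, then $\gamma_K=\gamma$.

(ii) If $\mu>\rho$, then $\gamma=\mu$ and $\gamma_K\le\alpha$. If Assumption 5 also holds, then
$$\gamma_K=\alpha.$$

(iii) If $\mu>\rho$ and no nonnegative eigenvalue is aligned, some continuation terminates exactly.

(iv) Suppose that $\mu>\rho$, $\beta\ge L_f$, and $u^0$ is not orthogonal to the eigenspace of $\rho$. Then the infimum over continuations in which every $\epsilon^k$ is a multiple of $\epsilon^0$ equals $\rho$.

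*Proof.* For large $K$, Lemma 2(d) shows that every continuation stays near $x^*$ and converges to it.

(i) Apply Lemma 7 with $\sigma=\gamma$ and $\kappa=1$, and put $W_k=\|P_\gamma e^k\|+\psi(e^k)$. Along any continuation, $W_{k+1}\ge\gamma W_k-3\|u^k\|$ and $\|u^k\|\le\mu^k\|u^0\|$. Thus, for $k\ge K$,
$$2\gamma^{-k}\|e^k\|\ge\gamma^{-k}W_k\ge\gamma^{-K}W_K-\frac{3\|u^0\|}{\gamma}\sum_{j\ge K}(\mu/\gamma)^j.$$
By Lemma 3(b) and $\psi(e)\ge-\Lambda\|e\|^2$, the right side is positive for large $K$. So no continuation has a factor below $\gamma$, and the original run attains $\gamma$.

(ii) Lemma 3 gives $\gamma=\mu$, and Lemma 9(a) gives $\gamma_K\le\alpha$. For the reverse inequality, let $\alpha>0$ and take a unit vector $v$ as in Assumption 5. By Lemma 3(a),
$$\mu^{-K}\langle v,e^K\rangle\to\frac{\langle v,u^0\rangle}{\mu-\alpha}>0,\qquad\|e^K\|^2=O(\mu^{2K}).$$
Hence (6) holds for large $K$. If $v>0$, Theorem 8 shows that every continuation satisfies $\|x^k-x^*\|\ge c\,\alpha^k$.

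In general, the splitting means that the coordinates in $\mathcal J$ obey a closed recursion of the form (2), with matrix $M_{\mathcal{JJ}}$. Since $v_{\mathcal J}>0$, the same argument applies to that recursion.

(iii) This is Lemma 9(b).

(iv) Here $M\succ0$, so $\rho$ is a positive eigenvalue. Let $v$ be the normalized projection of $u^0$ onto its eigenspace, and put $2\kappa=\langle v,u^0\rangle/\|u^0\|$. As in (ii), Theorem 8 bounds the factor below by $\rho$. By Lemma 3, continuing with a constant ratio $\nu<\rho$ gives a factor at most $\rho$. ∎

### 4.2 A quadratically convergent schedule

The schedule in Lemma 9 depends on $x^*$. The following rule uses only the current iterate and the previous perturbation.

> **Algorithm 2 (a rule for step 3).** Suppose that $k\ge1$, $x^k$ has been computed, and $\epsilon^k$ is not yet fixed.
>
> 1. Put $\mathcal I=\mathcal I(x^k)$. Form $S_k,D_k,H_k,M_k$ as in (1), with $x^k$ in place of $x^*$. Put $d^k=-H_k^{-1}S_k\nabla F_{\mathcal I}(x^k)$ and $t=\|d^k\|$.
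> 2. If these are defined, $H_k\succ0$ and $t>0$, look for the least integer $R\le t^{-1/4}$ such that, for some $1\le N\le R$, the following linear constraints are feasible:
> $$\beta^{-1}\sum_{j=0}^{N-1}M_k^{N-1-j}D_k\epsilon_{\mathcal I}^{k+j}=M_k^Nd^k,\qquad\frac tR\mathbf 1\le\epsilon_{\mathcal I}^{k+j}\le Rt\mathbf 1,\quad\epsilon_{\mathcal I}^{k+j}\le\mu\epsilon_{\mathcal I}^{k+j-1}\quad(0\le j<N).\tag{8}$$
> 3. If such an $R$ exists, use a solution for the next $N$ iterations, called a *block*. Multiply the entries outside $\mathcal I$ by $\mu$ at each step. Otherwise set $\epsilon^k=\mu\epsilon^{k-1}$.

The resulting schedule is always admissible, so this is an instance of the method in [1].

**Theorem 11.** Suppose that PIRL1 with Algorithm 2 converges to $x^*$, where $H\succ0$, $\mu>\rho$ and no nonnegative eigenvalue is aligned. Then either it terminates exactly, or there are constants $R_0,C_2,c>0$ and times $k_1<k_2<\cdots$ such that
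$$k_{l+1}-k_l\le R_0,\qquad\|x^{k_{l+1}}-x^*\|\le C_2\|x^{k_l}-x^*\|^2.$$
In the second case, $\|x^k-x^*\|\le\exp(-c\,2^{k/R_0})$ for all large $k$.

*Proof.* Assume that no iterate equals $x^*$. For large $k$,
$$d^k=-e^k+O(\|e^k\|^2),\qquad M_k=M+O(t),\qquad D_k=D+O(t).$$
We will apply the linear version of Lemma 9(b) with a ratio in $(\rho,\mu)$ in place of $\mu$. The inputs it produces then satisfy the admissibility inequalities strictly.

*Step 1: there are infinitely many blocks.* Otherwise $u^k=\mu^kg$ for large $k$, and $\mu^{-k}e^k\to z\ne0$ by Lemma 3(a). Lemma 9(b) gives positive vectors $\bar u^0,\dots,\bar u^{N-1}$ with
$$\bar u^0<g,\qquad\bar u^{j+1}<\mu\bar u^j,\qquad M^Nz+\sum_jM^{N-1-j}\bar u^j=0.$$
Set $\beta^{-1}D_k\epsilon_{\mathcal I}^{k+j}=\mu^k\bar u^j$. A correction of size $o(\mu^k)$ to the last vector gives the equality in (8). Since $t\sim\mu^k\|z\|$, the system is feasible with a fixed $R$ for all large $k$. A block would therefore start, which is a contradiction.

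*Step 2: a sufficient condition for a short block.* Starting from the state $0$, Lemma 9(b) gives positive vectors with $\bar u^{j+1}<\mu\bar u^j$ and $\sum_jM^{N-1-j}\bar u^j=0$.

Set $\beta^{-1}D_k\epsilon_{\mathcal I}^{k+j}=Lt\bar u^j$. The last vector now needs a correction of norm at most $t+O(Lt^2)$. For a large fixed $L$ and small $t$, this preserves the strict inequalities with a margin of order $t$. Hence there is $R_0$ such that (8) is feasible with $R=R_0$ whenever $k$ is large and
$$\mu\epsilon_{\mathcal I}^{k-1}\ge R_0t\mathbf 1.\tag{9}$$

*Step 3: the effect of a block.* Consider a block that starts at a large time $k$. The implied constants below do not depend on $R$ or $N$. By (4), $\|e^{k+j}\|=O(Rt)$ throughout the block, so
$$e^{k+j+1}=M_ke^{k+j}+\beta^{-1}D_k\epsilon_{\mathcal I}^{k+j}+O(R^2t^2).$$
Since $\|M_k\|\le(1+\rho)/2$, the equality in (8) yields
$$e^{k+N}=M_k^N(e^k+d^k)+O(R^2t^2)=O(R^2t^2).$$

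The next value of $t$ is therefore $O(R^2t^2)$, while $\epsilon_{\mathcal I}^{k+N-1}\ge(t/R)\mathbf 1$. Because $R^3t\le t^{1/4}\to0$, condition (9) holds at time $k+N$. From then on, blocks follow one another without gaps, and all have $R\le R_0$.

Their starting times are the required $k_l$. Iterating the quadratic estimate, and using $\|e^{k+j}\|=O(R_0t)$ inside each block, gives the last claim. ∎

### 4.3 Degenerate limits

We now allow $H$ to be singular, which is where the sublinear bound of [1] applies. Define
$$\omega=\min\{\|(M-\tau I)v\|:\ v\ge0,\ \|v\|=1,\ \tau\in\mathbb R\}.$$
Then $\omega>0$ if and only if no eigenvalue is aligned.

**Theorem 12.** Let $H\succeq0$, $\beta\ge L_f$ and $\omega>0$. Let $T$ be an integer such that
$$T>1+13/\omega^2,\qquad\mu\ge1-1/T.$$
Then, for every $x^0\neq x^*$ sufficiently close to $x^*$ and with the same sign, there is an admissible schedule with $\|\epsilon^0\|=O(\|x^0-x^*\|)$ for which $x^T=x^*$.

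*Proof.* Put $\mu_0=1-1/T$ and $G=M/\mu_0$. The eigenvalues of $G$ lie in $(0,1/\mu_0]$. For $0\le j<T$, let $B_j=\sum_{l=j}^{T-1}G^l\succ0$. We claim that
$$\sum_{j=0}^{T-1}B_ja^j=0\quad\text{for some }a^0,\dots,a^{T-1}>0.\tag{10}$$

If not, Stiemke's theorem gives $z\ne0$ with $y_j:=B_jz\ge0$ for all $j$. Each $y_j$ is nonzero. We show that the Rayleigh quotients $r_j=\langle Gy_j,y_j\rangle/\|y_j\|^2$ increase too quickly.

Fix $j\le T-2$ and put $N=T-j$. Then $y_{j+1}=h(G)y_j$, where
$$h=1-1/Q,\qquad Q(g)=1+g+\dots+g^{N-1}.$$
On $(0,1/\mu_0]$ we have $0<h<1$. Since $g\le2$ and $\mu_0^{-2(T-1)}<8$, we also have
$$Q^2=Q'+Ng^{N-1}+\sum_{l=0}^{N-2}(l+1)g^{2N-2-l}\le Q'+4Q'+8Q'.$$
Hence $h'=Q'/Q^2\ge1/13$.

Let $X$ be a random eigenvalue of $G$, with probabilities given by the squared coordinates of $y_j/\|y_j\|$ in an orthonormal eigenbasis. Then $\mathbb EX=r_j$. Because $y_j\ge0$,
$$\operatorname{Var}X=\|(G-r_jI)y_j\|^2/\|y_j\|^2\ge\omega^2/\mu_0^2.$$
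If $Y$ is an independent copy of $X$, then
$$\begin{aligned}\operatorname{Cov}(X,h(X)^2)&=\tfrac12\mathbb E\big[(X-Y)(h(X)-h(Y))(h(X)+h(Y))\big]\\&\ge\tfrac1{13}\mathbb E\big[(X-Y)^2h(X)\big]\ \ge\ \tfrac1{13}\operatorname{Var}X\cdot\mathbb Eh(X).\end{aligned}$$
Since $h^2\le h$, it follows that
$$r_{j+1}-r_j=\frac{\operatorname{Cov}(X,h(X)^2)}{\mathbb E[h(X)^2]}\ge\frac{\omega^2}{13\mu_0^2}.$$
Summing over $j$ and using $r_{T-1}-r_0\le1/\mu_0$ gives $T-1\le13/\omega^2$. This contradiction proves (10).

Now put $\bar u^k=\mu_0^k\sum_{j=0}^{T-1-k}a^j$ for $0\le k<T$. These vectors are positive and satisfy $\bar u^{k+1}<\mu\bar u^k$. The linear trajectory $\bar e^0=0$, $\bar e^{k+1}=M\bar e^k+\bar u^k$ ends at
$$\bar e^T=\mu_0^{T-1}\sum_jB_ja^j=0.$$

Let $t=\|e^0\|$, and prescribe $e^k=Lt\bar e^k$ for $1\le k\le T$. By (3), the inputs that realize this trajectory satisfy
$$\|u^k-Lt\bar u^k\|\le t+O(L^2t^2).$$
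They are admissible if we first take $L$ large and then $t$ small. Outside the support, take $\epsilon_i^k=t\mu^k$. ∎

The number $T$ depends only on $\omega$. The next example shows that the local shape of $F$, and hence its KL exponent, does not determine the best rate.

**Example 13.** Let $p$ and $q\ge3$ be rational. Take the orthonormal basis
$$v_1=\tfrac13(1,2,2),\qquad v_2=\tfrac13(2,1,-2),\qquad v_3=\tfrac13(2,-2,1).$$
Let $\phi(a)=|a|^q/q$ on $[-1,1]$ and $\chi(a)=-a^p$ on $[1/2,\infty)$, and extend both to $\mathbb R$ by tangent lines. For $x^*\in\{\pm1\}^3$, define
$$E(d)=\phi(\langle v_1,d\rangle)+\tfrac12\langle v_2,d\rangle^2+\langle v_3,d\rangle^2,\qquad f(x)=E(x-x^*)+\lambda\sum_i\chi(x_i^*x_i).$$

The loss $f$ is convex and semi-algebraic, has a Lipschitz gradient, and satisfies Assumption 1. The objective $F$ is coercive and equals $E(x-x^*)$ near $x^*$. Thus $x^*$ is a strict local minimizer with KL exponent $\theta=1-1/q$. The corresponding rate in [1] is $O(k^{-1/(q-2)})$. Fix $\beta\ge L_f$.

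*(a) For $x^*=(1,1,1)$, no small schedule improves this rate from starts with $\langle v_1,e^0\rangle>0$.* Near $x^*$, the iteration is
$$e^{k+1}=e^k-\beta^{-1}\nabla E(e^k)+\tilde u^k,\qquad0\le\tilde u^k\le C_3\epsilon^k.$$
The gradient step is nonexpansive. Hence the iterates stay near $x^*$ whenever $\|e^0\|+\|\epsilon^0\|/(1-\mu)$ is small.

The numbers $a_k=\langle v_1,e^k\rangle$ satisfy $a_{k+1}\ge a_k-a_k^{q-1}/\beta>0$. This gives $a_{k+1}^{2-q}\le a_k^{2-q}+O(1)$. Therefore
$$\|x^k-x^*\|\ge a_k\ge c\,k^{-1/(q-2)}\qquad(k\ge1)$$
for every such admissible schedule.

*(b) For $x^*=(-1,1,1)$, exact termination is possible.* The matrix $H$ has the simple eigenvalues $0,1,2$, with eigenvectors $(-1,2,2)$, $(-2,1,-2)$ and $(-2,-2,1)$. Each has entries of both signs, so $\omega>0$. For $\mu\ge1-1/T$, Theorem 12 gives $x^T=x^*$ from every nearby start $x^0\neq x^*$.

## 5 Sparse signal recovery

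The experiments in [1] use $f(x)=\frac12\|Ax-y\|^2$, where $A\in\mathbb R^{m\times n}$ is a standard Gaussian matrix with orthonormalized rows. Thus $L_f=1$. The signal $x_{\rm true}$ has $s$ entries $\pm1$ and is independent of $A$, with $m/n=1/2$ and $s/n=1/16$. Only linear convergence was observed there. We show that, for small $\lambda$, Theorem 12 applies to the minimizers that recover the signal, with $T$ independent of $n$.

**Theorem 14.** In this model, let $m/n\to a_1\in(0,1)$ and $s/n\to a_2\in(0,\min(a_1,1-a_1))$. There is $\lambda_0=\lambda_0(a_1,a_2)>0$ such that the following holds with probability tending to one.

For all $y$, $p$, $\lambda\le\lambda_0$ and $\beta\ge1$, every local minimizer with $\operatorname{sign}x^*=\operatorname{sign}x_{\rm true}$ and $\min_{i\in\mathcal I^*}|x_i^*|\ge1/2$ satisfies $\omega\ge\lambda_0/\beta$. In particular, Theorem 12 applies with $T=2+\lfloor13\beta^2/\lambda_0^2\rfloor$ and any $\mu\in[1-1/T,1)$.

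*Proof.* The matrix $A^TA$ is a uniformly random orthogonal projector of rank $m$. Hence $J=SA_{\mathcal I^*}^TA_{\mathcal I^*}S$ has an orthogonally invariant law and spectrum in $[0,1]$. Its empirical spectral distribution converges weakly in probability to a deterministic law with a density [16, 17].

Choose $\eta>0$ so that this law gives mass less than $1/200$ to every interval of length $3\eta$. Put $d=\lfloor s/100\rfloor$. With probability tending to one, each interval
$$U_j=[(j-1)\eta,(j+2)\eta],\qquad j=0,\dots,\lfloor1/\eta\rfloor,$$
contains at most $d$ eigenvalues. By invariance, conditionally on the eigenvalues, the corresponding eigenvectors lie in a uniformly distributed $d$-dimensional subspace $V_j$.

Represent such a subspace as the range of a standard Gaussian matrix $\Gamma\in\mathbb R^{s\times d}$. The nonnegative part of the unit sphere has Gaussian width at most $\sqrt{s/2}$. The Chevet–Gordon inequalities [18, 19] give
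$$\mathbb E\max_{v\ge0,\ \|v\|=\|c\|=1}\langle v,\Gamma c\rangle\le\sqrt{s/2}+\sqrt d,\qquad\mathbb E\,\sigma_{\min}(\Gamma)\ge\sqrt s-\sqrt d.$$
Both random variables are $1$-Lipschitz in $\Gamma$, and $(\sqrt{1/2}+0.1)/0.9<0.9$. By Gaussian concentration, with probability tending to one, every unit vector $v\ge0$ has a projection of norm at most $0.9$ onto every $V_j$. Its projection onto $V_j^\perp$ then has norm greater than $0.4$.

For such a $v$, the norm $\|(J-\tau I)v\|$ is minimized at $\tau=\langle v,Jv\rangle\in[0,1]$. Choose $j$ with $\tau\in[j\eta,(j+1)\eta]$. All eigenvalues outside $U_j$ are at distance at least $\eta$ from $\tau$, so $\|(J-\tau I)v\|\ge0.4\eta$.

Finally, $H=J-D$, and $|x_i^*|\ge1/2$ gives $\|D\|\le\lambda$. With $\lambda_0=0.2\eta$, we obtain $\omega\ge\lambda_0/\beta$. The condition $H\succeq0$ holds because $x^*$ is a local minimizer. ∎

## 6 Conclusion

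We have studied how far the choice of perturbations can improve the local rates of PIRL1. At a nondegenerate minimizer with $\mu>\rho$, the best factor for the tail of a geometric run is generically the largest positive aligned eigenvalue, or zero if there is none. Without aligned eigenvalues, the method can terminate exactly or converge multistep quadratically. Under the hypotheses of Theorem 12, exact termination also holds at degenerate limits.

These results have three limitations. Theorem 10 does not cover the borderline runs with $\gamma=\mu\le\rho$, and part (ii) gives only an upper bound when Assumption 5 fails. The neighborhood in Theorem 12 may depend on the dimension, although $T$ depends only on $\omega$. Finally, Algorithm 2 uses Hessians and costs more than a Newton step. Its role is to show what the framework of [1] permits, and we do not know a comparably fast rule with first-order cost.

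## References

1. H. Wang, H. Zeng, J. Wang. Convergence rate analysis of proximal iteratively reweighted $\ell_1$ methods for $\ell_p$ regularization problems. arXiv:2007.05747.
2. E. J. Candès, M. B. Wakin, S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.* 14 (2008).
3. Z. Lu. Iterative reweighted minimization methods for $l_p$ regularized unconstrained nonlinear programming. *Math. Program.* 147 (2014).
4. H. Wang, H. Zeng, J. Wang. Relating $\ell_p$ regularization and reweighted $\ell_1$ regularization. arXiv:1912.00723.
5. H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116 (2009).
6. Y. Hu, C. Li, K. Meng, X. Yang. Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems. arXiv:1708.07010.
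7. H. Wang, H. Zeng, J. Wang. An extrapolated iteratively reweighted $\ell_1$ method with complexity analysis. arXiv:2101.03763.
8. K. Li. Anderson acceleration for iteratively reweighted $\ell_1$ algorithm. arXiv:2403.07271.
9. H. Wang, X. Yang, Y. Zhu. Alternating iteratively reweighted $\ell_1$ and subspace Newton algorithms for nonconvex sparse optimization. arXiv:2407.17216.
10. I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* 63 (2010).
11. R. F. Brammer. Controllability in linear autonomous systems with positive controllers. *SIAM J. Control* 10 (1972).
12. M. E. Evans, D. N. P. Murthy. Controllability of discrete-time systems with positive controls. *IEEE Trans. Automat. Control* 22 (1977).
13. J.-P. Aubin, H. Frankowska, C. Olech. Controllability of convex processes. *SIAM J. Control Optim.* 24 (1986).
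14. G. Joseph. Controllability of a linear system with nonnegative sparse controls. arXiv:2002.03978.
15. O. L. Mangasarian. *Nonlinear Programming.* McGraw-Hill, 1969.
16. K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8 (1980).
17. B. Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. *Probab. Theory Related Fields* 133 (2005).
18. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985).
19. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
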